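# Capacity of Mixed-Autonomy Traffic with Markov-Jumping Spacing and the Throughput Cost of Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the spacing of Autonomous Vehicles (AVs) jumps according to a Markov chain, so does the fundamental diagram of the road they share with Human-driven Vehicles (HVs). Existing boundary controllers aim to hold such a road at a uniform density. This paper asks how much traffic the road can carry, and whether a uniform density carries it. We study the nonlinear model with all vehicles at their desired speeds. When the two classes share one speed law and mix in a fixed ratio, we solve the problem exactly, provided every critical density is below every jam density. The optimal state is a random rarefaction wave whose level sets are finite-buffer fluid queues, and the capacity is an integral of their overflow rates. A causal metering law reaches this wave in a finite time with exponential tails. Every controller that stabilizes a deterministic profile in mean square loses throughput. On a road of length $L$, the least loss is asymptotic to an explicit constant times $L^{-2}$. For distinct speed laws, we find the optimal gain over a critical uniform equilibrium to leading order, for small slow jumps and traffic perturbations of comparable size. This gain is again positive.

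## 1 Introduction

Freeway control has two usual goals: to suppress traffic waves and to serve as many vehicles as possible. On a homogeneous road with a fixed fundamental diagram these goals agree, because uniform traffic at the critical density carries the largest flow. AVs change this picture. Their spacing can change abruptly, for instance when communication is lost, and the critical density changes with it.

Two-class traffic with area occupancy was modeled by Mohan and Ramadurai [18] and stabilized through backstepping by Burkhardt, Yu and Krstic [6]. Zhang and Prieur [19] studied linear traffic equations with Markov jumps. Zhang, Yu, Auriol and Pereira [22] let the spacing of the whole AV fleet follow a Markov chain, which gives a stochastic fundamental diagram. They studied mean-square stabilization of the linearized model at a uniform density that is congested in every mode. Later work covers learned kernels [20] and input delay [21]. In these papers the target equilibrium is given. We ask whether the target of [22] can be chosen so that no capacity is wasted.

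Capacity under uncertainty has been studied in other models. Ghiasi et al. [10] use a Markov chain for the order of AVs and HVs in a steady stream. Jin and Amin [11] consider a cell transmission model with Markovian cell capacities. They obtain a necessary condition and a sufficient condition on sustainable inflows, with a gap in general. Daganzo's variational theory [7] expresses vehicle counts as least-cost paths, and it yields bounds and approximations for signalized streets [8,12]. We know of no exact capacity formula for a finite road whose fundamental diagram jumps randomly in time.

The closest mathematical work concerns the taut string around a Wiener process. Lifshits and Setterqvist [15] proved that its energy per unit time converges. Lifshits and Podchishchailov [14] found the limit by working with the costs $(v-c)^+$. The same decomposition of a convex cost appears below, and our long-road constant agrees with theirs. We also use the level-set description of scalar conservation laws [5], loss rates of finite fluid buffers [2,17], and weakly nonlinear geometric optics [9].

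The paper has three results, all for vehicles at their desired speeds. The first two assume a common speed law, a fixed AV share, and critical densities below all jam densities. The jumps need not otherwise be small, and the chain is any irreducible one.

- Theorem 1 gives the largest throughput compatible with any prescribed density band. A causal law attains it from every initial state, and knowledge of future spacings is of no use.
- Theorem 2 gives the exact gap between this throughput and that of the best uniform density.
- Theorem 3 treats distinct speed laws, to leading order for small slow jumps near a critical equilibrium.

Section 2 describes the model, and Section 3 states the metering law and the results. Sections 4 and 5 contain the proofs. Section 6 evaluates an example, and Section 7 concludes.

## 2 Nonlinear traffic model with stochastic spacing

### 2.1 Two-class model

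Let $m=1$ denote HVs and $m=2$ AVs. On $0<x<L$, the model of [22] is

$$
\partial_t\rho_m+\partial_x(\rho_mv_m)=0,\qquad
(\partial_t+v_m\partial_x)\big(v_m-V_{e,m}(AO)\big)=\frac{V_{e,m}(AO)-v_m}{\iota_m},
$$

where

$$
AO=\frac{a_1\rho_1+a_2(s(t))\rho_2}{W},\qquad a_2(s)=d(l+s),\qquad
V_{e,m}(A)=V_m\Big(1-\big(A/\overline{AO}_m\big)^{\gamma_m}\Big).
$$

Here $a_m$ are the impact areas, $d$ and $l$ the vehicle width and length, $W$ the road width, and $\iota_m$ the relaxation times. We take $\gamma_m\ge1$.

The AV spacing is $s(t)=s^{i(t)}$, with $s^1<\dots<s^n$ and $n\ge2$. The mode $i(t)$ is an irreducible Markov chain with constant rates $\tau_{ij}$, generator $G$ and stationary law $\nu$.

The excess speed $v_m-V_{e,m}$ travels with the vehicles and relaxes to zero. We assume throughout that it vanishes, so vehicles start and enter at their desired speeds. Some such assumption is needed to speak of capacity, since otherwise any flow is obtained by admitting fast vehicles. The model becomes

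$$
\partial_t\boldsymbol\rho+\partial_xF(\boldsymbol\rho,s(t))=0,\qquad F_m=\rho_mV_{e,m}(AO). \tag{1}
$$

Every constant $\boldsymbol\rho^*$ solves (1). Its flow $\mathbf q^*(t)=F(\boldsymbol\rho^*,s(t))$ is the stochastic equilibrium flow of [22].

### 2.2 Common speed law

Suppose the classes differ only in their spacing, so that $V_{e,1}=V_{e,2}$, and let the AV share be a fixed $p\in(0,1]$. With $\boldsymbol\rho=(1-p,p)\rho$, system (1) reduces to

$$
\partial_t\rho+\partial_xQ_{i(t)}(\rho)=0, \tag{2}
$$

$$
Q_i(\rho)=V\rho\Big(1-\big(\rho/\rho_i^{\rm jam}\big)^{\gamma}\Big),\qquad
\rho_i^{\rm jam}=\frac{W\,\overline{AO}}{(1-p)a_1+p\,a_2(s^i)}. \tag{3}
$$

The critical density of mode $i$ is $\sigma_i=(1+\gamma)^{-1/\gamma}\rho_i^{\rm jam}$. We use only the following properties of the fluxes.

**Assumption 1.** The functions $Q_i$ are $C^2$ on a compact interval $I$. In its interior they are smooth, with $Q_i''<0$. Their maximizers are interior and satisfy $\sigma_1>\dots>\sigma_n$.

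For (3), this holds with $I=[0,\rho_n^{\rm jam}]$ whenever $\sigma_1<\rho_n^{\rm jam}$. All vehicle speeds are then nonnegative on $I$. We write

$$
\lambda_i=Q_i',\qquad \bar Q=\sum_i\nu_iQ_i,\qquad \mu=\bar Q',
$$

and we let $\bar\sigma\in(\sigma_n,\sigma_1)$ be the maximizer of $\bar Q$.

### 2.3 Well-posedness and control objective

We use a standard fact [1,3]. In a fixed mode, given initial and boundary densities with values in $I$, equation (2) has a unique entropy solution in the sense of Bardos, le Roux and Nédélec. It takes values in $I$ and is nondecreasing with respect to the initial and boundary data.

Define the demand $Q_i^{\rm d}(k)=Q_i(\min\{k,\sigma_i\})$ and the supply $Q_i^{\rm s}(k)=Q_i(\max\{k,\sigma_i\})$. For boundary densities $k_{\rm in}$ and $k_{\rm out}$, the boundary conditions on the flow $q=Q_i(\rho)$ read

$$
q(0,t)=\min\{Q_i^{\rm d}(k_{\rm in}),Q_i^{\rm s}(\rho(0+,t))\},\qquad
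q(L,t)=\min\{Q_i^{\rm d}(\rho(L-,t)),Q_i^{\rm s}(k_{\rm out})\}. \tag{4}
$$

Sample paths have finitely many jumps in bounded intervals, so solutions of the jump system are obtained by concatenation.

To compare all controllers at once, we describe traffic by its cumulative count.

**Definition 1.** Let $B=[\alpha,\beta]\subset I$. For a given sample path, a *$B$-flow* is a Lipschitz function $N(x,t)$ with $N(0,0)=0$ such that, almost everywhere,

$$
\rho:=-\partial_xN\in B,\qquad \partial_tN\le Q_{i(t)}(\rho).
$$

Every weak solution of (2) with values in $B$ defines a $B$-flow, whatever its boundary inputs. These inputs may act at both ends and may depend on the future. The inequality also allows speed limits inside the road.

The number of vehicles admitted by time $T$ is $N(0,T)$. Our objective is to maximize its long-run rate. The width of $B$ is the amplitude of the waves that the operator tolerates.

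## 3 Optimal metering law and road capacity

### 3.1 Metering law and fluid queues

The *metering law for $B$* is (4) with

$$
k_{\rm in}=\beta,\qquad k_{\rm out}=\alpha. \tag{5}
$$

It assumes that vehicles are always waiting upstream. It caps the inflow at $Q_{i(t)}^{\rm d}(\beta)$ and the outflow at $Q_{i(t)}^{\rm s}(\alpha)$, so it uses only the current mode. If $B\supset[\sigma_n,\sigma_1]$, both caps are inactive and no measurement is needed.

To each density level $k\in I$ we attach a point $X_k(t)\in[0,L]$. It moves at speed $\lambda_{i(t)}(k)$ and waits at an end of the road while this speed points outward. If the mode is $i$ on $[t,t+\Delta)$, put

$$
\xi(k)=X_k(t)+\Delta\lambda_i(k)
$$

and define

$$
\begin{aligned}
X_k(t+\Delta)&=\min\{L,\xi(k)^+\},\\
Y_k(t+\Delta)&=Y_k(t)+(\xi(k)-L)^+,\\
Z_k(t+\Delta)&=Z_k(t)+(-\xi(k))^+,
\end{aligned} \tag{6}
$$

starting from $X_k=Y_k=Z_k=0$. Thus $X_k$ is a Markov fluid queue with buffer size $L$, cumulative overflow $Y_k$ and cumulative underflow $Z_k$.

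**Lemma 1.** *For each $k\in I$, almost surely $Y_k(t)/t\to\omega_L(k)$ and $Z_k(t)/t\to\omega_L^-(k)$. These limits are deterministic and independent of the initial mode. The function $\omega_L$ is nonincreasing, $\omega_L^-$ is nondecreasing, and $\omega_L-\omega_L^-=\mu$. The function*

$$
E_L=\min\{\omega_L,\omega_L^-\}=\omega_L-\mu^+
$$

*is positive on $(\sigma_n,\sigma_1)$ and zero elsewhere.*

**Proof.** One of $\lambda_1(k)$, $\lambda_n(k)$ is nonzero. A long stay in that mode erases the dependence of $X_k$ on its starting point. For a two-sided stationary chain, starting in the remote past therefore defines a stationary ergodic pair $(i(t),\hat X_k(t))$. Moreover, $X_k=\hat X_k$ after a finite time. The ergodic theorem gives the limits

$$
\omega_L=\sum_j\lambda_j^+\,\mathbb P(\hat X_k=L,\,i=j),\qquad
\omega_L^-=\sum_j(-\lambda_j)^+\,\mathbb P(\hat X_k=0,\,i=j). \tag{7}
$$

They hold for every initial mode, because all $\nu_j>0$.

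By induction in (6), $X_k$ and $Y_k$ are nonincreasing in $k$, and $Z_k$ is nondecreasing. Since $X_k(t)=\int_0^t\lambda_{i(\cdot)}(k)-Y_k(t)+Z_k(t)$ is bounded, we have $\omega_L-\omega_L^-=\mu$.

If $\sigma_n<k<\sigma_1$, then $\lambda_1>0>\lambda_n$. Long stays in modes $1$ and $n$ make both sums in (7) positive. For other $k$, no two speeds have opposite signs, so one sum vanishes. ∎

The rates (7) are classical queueing quantities, computable by finite-dimensional linear algebra [2,17]. We now stack the levels:

$$
\rho^{\rm opt}(x,t)=\alpha+\big|\{k\in B:X_k(t)>x\}\big|, \tag{8}
$$

$$
N^{\rm opt}(x,t)=\int_0^tQ_{i(u)}(\alpha)\,du-\alpha x+\int_B\big[Y_k(t)+(X_k(t)-x)^+\big]\,dk. \tag{9}
$$

### 3.2 Optimality and mean-square exponential convergence

**Theorem 1.** *Let Assumption 1 hold, let $L>0$, and let $B=[\alpha,\beta]\subset I$.*

*(i) On every sample path, $\rho^{\rm opt}$ is the entropy solution of (2), (4), (5) with initial density $\alpha$, and $N^{\rm opt}$ is its count. Every $B$-flow satisfies $N\le N^{\rm opt}$ everywhere. Almost surely,*

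$$
\lim_{T\to\infty}\frac{N^{\rm opt}(0,T)}T=J_L(B):=\bar Q(\alpha)+\int_\alpha^\beta\omega_L(k)\,dk. \tag{10}
$$

*(ii) There are constants $\varsigma,\zeta>0$ and a random time $T_*$, with $\mathbb P(T_*>t)\le\varsigma e^{-\zeta t}$, such that every entropy solution of (2), (4), (5) with initial values in $I$ equals $\rho^{\rm opt}$ for $t\ge T_*$. In particular, it has throughput $J_L(B)$, and*

$$
\mathbb E\,\|\rho(\cdot,t)-\rho^{\rm opt}(\cdot,t)\|_{L^2}^2\le L|I|^2\varsigma e^{-\zeta t}.
$$

We call $C(L)=J_L(I)$ the *capacity* of the road. Define

$$
\mathcal D=\int_0^\infty\mathbb E_\nu\big[\lambda_{i(0)}(\bar\sigma)\,\lambda_{i(t)}(\bar\sigma)\big]\,dt .
$$

**Theorem 2.** *Let Assumption 1 hold.*

*(i) For every band,*

$$
J_L(B)=\max_B\bar Q+\int_BE_L(k)\,dk. \tag{11}
$$

*If $\alpha<\beta$, some uniform density in $B$ attains $J_L(B)$ if and only if $\beta\le\sigma_n$ or $\alpha\ge\sigma_1$.*

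*(ii) If a random $I$-flow satisfies $\mathbb E\|\rho(\cdot,t)-\rho^*\|_{L^2}^2\to0$ for a deterministic profile $\rho^*(x)$, then*

$$
\limsup_{T\to\infty}\frac{\mathbb E\,N(0,T)}T\le\bar Q(\bar\sigma)<C(L).
$$

*(iii) The capacity is convex and strictly decreasing in $L$, with $C(0+)=\sum_i\nu_iQ_i(\sigma_i)$. Moreover $\mathcal D>0$, and as $L\to\infty$,*

$$
C(L)=\bar Q(\bar\sigma)+\frac{\pi^2\mathcal D^2}{3\,|\bar Q''(\bar\sigma)|\,L^2}+o(L^{-2}). \tag{12}
$$

*(iv) Let $n=2$ and $k\in(\sigma_2,\sigma_1)$, with $k\ne\bar\sigma$. Put $z_1=\tau_{12}/\lambda_1(k)$ and $z_2=\tau_{21}/|\lambda_2(k)|$. Then*

$$
E_L(k)=\frac{|\mu(k)|}{\exp\big|L(z_1-z_2)+\ln(z_1/z_2)\big|-1}. \tag{13}
$$

Both theorems are proved in Section 4.

**Remark 1.** With $\alpha=\beta$, Theorem 1(ii) globally stabilizes any uniform density of the nonlinear equation (2), using both boundaries and the current mode. The choice $\alpha=\beta=\bar\sigma$ shows that the least cost of stabilization is exactly $\int_IE_L$. The optimal wave gains by using the road as storage. The road fills while the spacing is short and drains while it is long. In a band where all modes are congested, which is the regime of [22], there is no gain.

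**Corollary 1.** *Consider the fluxes (3) with $\sigma_1<\rho_n^{\rm jam}$. Compare the random spacing with the constant spacing $\sum_i\nu_is^i$. If $\gamma=1$, the random spacing gives a larger capacity for every $L$. If $\gamma>1$, there is a unique $L_c\in(0,\infty)$ such that it gives a larger capacity for $L<L_c$ and a smaller one for $L>L_c$.*

**Proof.** The capacities $C_i=Q_i(\sigma_i)$ are inversely proportional to an affine function of $s^i$. The constant spacing therefore gives their harmonic mean, with weights $\nu$. By (3), $\bar Q(\bar\sigma)=(\sum_i\nu_iC_i^{-\gamma})^{-1/\gamma}$. By Theorem 2(iii), $C(L)$ decreases continuously and strictly from the arithmetic mean to this power mean. The claim follows from the strict power mean inequality. ∎

### 3.3 Distinct speed laws

We return to system (1), in which one class may overtake the other. Fix a *critical equilibrium* $(\boldsymbol\rho^*,s^0)$. This means that the densities $\rho_m^*$ and the speeds $v_m^*$ are positive and that $\det F_\rho=0$. These states form the boundary $\lambda_4=0$ between the free and congested regimes in [22].

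Put $\mathbf a=(a_1,a_2)/W$, $b_m=-V_{e,m}'>0$ and $\mathbf q^0=F(\boldsymbol\rho^*,s^0)$. At the equilibrium,

$$
F_\rho=\operatorname{diag}(v_1^*,v_2^*)-(\rho_1^*b_1,\rho_2^*b_2)^{\mathsf T}\,\mathbf a .
$$

Let $r_m=\rho_m^*b_m/v_m^*$. Criticality means $\mathbf a\,\mathbf r=1$, and then $F_\rho\mathbf r=0$. The left null vector $\boldsymbol\ell$ is proportional to $(a_m/v_m^*)_m$, and we normalize it by $\boldsymbol\ell\,\mathbf r=1$. Both vectors are positive.

The other eigenvalue is the trace,

$$
\lambda_+=(a_2r_2v_1^*+a_1r_1v_2^*)/W>0.
$$

Let $\mathbf r_+$ and $\boldsymbol\ell_+$ be its eigenvectors, with $\boldsymbol\ell_+\mathbf r_+=1$. Since $\boldsymbol\ell\,\mathbf r_+=0$, the components of $\mathbf r_+$ have opposite signs.

Because $V_{e,m}'<0$ and $V_{e,m}''\le0$,

$$
\begin{aligned}
F_{\rho\rho}(\mathbf r,\mathbf r)_m&=2r_mV_{e,m}'+\rho_m^*V_{e,m}''<0,\\
(F_{\rho s}\mathbf r)_m&=\tfrac dW\big[(r_mV_{e,m}'+\rho_m^*V_{e,m}'')\rho_2^*+\rho_m^*V_{e,m}'r_2\big]<0.
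\end{aligned}
$$

Hence $\Gamma=-\boldsymbol\ell F_{\rho\rho}(\mathbf r,\mathbf r)$ and $\kappa=-\boldsymbol\ell F_{\rho s}\mathbf r$ are positive.

We consider small, slow jumps:

$$
s(t)=s^0+\epsilon\,\theta_{i(\epsilon t)},\qquad \theta_1<\dots<\theta_n,\qquad \sum_i\nu_i\theta_i=0.
$$

In this scaling the slow wave travels a distance of order one between jumps. The *reduced fluxes*

$$
Q_i(u)=-\kappa\theta_iu-\tfrac12\Gamma u^2 \tag{14}
$$

satisfy Assumption 1 on every sufficiently large interval, and $\max\bar Q=0$. By (11), their capacity $C^{\rm red}(L)$ is positive and does not depend on that interval.

Fix a sample path and $T>0$. Consider a family $\boldsymbol\rho^\epsilon$, defined for small $\epsilon$, of weak solutions of (1) on $(0,L)\times(0,T/\epsilon)$ with initial state $\boldsymbol\rho^*$. We call it *admissible* if, uniformly in $t$:

- **(A1)** $\|\boldsymbol\rho^\epsilon(\cdot,t)-\boldsymbol\rho^*\|_{L^\infty}+\mathrm{TV}\,\boldsymbol\rho^\epsilon(\cdot,t)=O(\epsilon)$.
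- **(A2)** The AV share of the inflow $\mathbf q^\epsilon(t)=F(\boldsymbol\rho^\epsilon(0+,t),s(t))$ differs from that of $\mathbf q^*(t)$ by $o(\epsilon)$.

The boundary traces are the controls. Condition (A2) prevents the meter from gaining by selecting vehicle classes. The relative gain shared by both classes is

$$
g^\epsilon=\min_{m=1,2}\frac{\int_0^{T/\epsilon}q_m^\epsilon\,dt}{\int_0^{T/\epsilon}q_m^*\,dt}-1.
$$

Let $\mathcal G(T)$ be the supremum of $\limsup_{\epsilon\to0}\epsilon^{-2}g^\epsilon$ over admissible families.

**Theorem 3.** *For every critical equilibrium and every $L>0$, almost surely*

$$
\lim_{T\to\infty}\mathcal G(T)=\mathcal G_\infty:=\frac{C^{\rm red}(L)}{\boldsymbol\ell\,\mathbf q^0}>0 .
$$

*The limit is unchanged if the supremum is restricted to shock-free families that depend causally on the spacing. In contrast, a uniform equilibrium within $O(\epsilon)$ of $\boldsymbol\rho^*$ cannot raise the long-run flows of both classes by more than $O(\epsilon^3)$.*

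The proof is in Section 5.

**Remark 2.** Theorem 3 takes $\epsilon\to0$ before $T\to\infty$. It does not give the infinite-horizon capacity of (1) for distinct speed laws and a fixed jump size.

## 4 Level-set analysis

### 4.1 The closed-loop wave

**Lemma 2.** *Start the queues (6) at any time, with $X_k=0$ for all $k$ or with $X_k=L$ for all $k$. Then (8) is the entropy solution of (2), (4), (5) with initial density $\alpha$ or $\beta$, respectively. Up to a constant, (9) is its count.*

**Proof.** The map $k\mapsto X_k(t)$ is continuous and nonincreasing. Let the mode be $i$ on $[t,t+\Delta)$, with $\Delta>0$. Then $\xi$ is continuous and strictly decreasing.

For $x\in[0,L]$, let $k_0\in B$ solve $\xi(k_0)=x$. If $\xi<x$ on $B$, put $k_0=\alpha$. If $\xi>x$ on $B$, put $k_0=\beta$. Then $\rho^{\rm opt}(x,t+\Delta)=k_0$, in the sense of traces at $x=0$ and $x=L$.

By (6), for $x\in[0,L]$,

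$$
Y_k(t+\Delta)+(X_k(t+\Delta)-x)^+=Y_k(t)+(\xi(k)-x)^+. \tag{15}
$$

Differentiating (9) therefore gives

$$
-\partial_xN^{\rm opt}=k_0,\qquad \partial_tN^{\rm opt}=Q_i(\alpha)+\int_\alpha^{k_0}\lambda_i=Q_i(k_0).
$$

Inside the road, each indicator $\mathbf 1\{x<\xi(k)\}$ is transported at the constant speed $\lambda_i(k)$. Integrating in $k$ against the derivative of an entropy shows that every entropy inequality holds with equality.

It remains to check (4). At $x=0$ it is immediate if $k_0=\beta$. If $k_0<\beta$, then $\xi(k_0)\le0$, so $\lambda_i(k_0)\le0$. Thus $\sigma_i\le k_0<\beta$, and the minimum in (4) equals $Q_i(k_0)$.

At $x=L$ it is immediate if $k_0=\alpha$. Otherwise $\xi(k_0)\ge L$, so $\alpha<k_0\le\sigma_i$. The minimum again equals $Q_i(k_0)$. ∎

### 4.2 Comparison with arbitrary controls

As in [7], let $R_i(v)$ be the largest rate at which vehicles can pass an observer moving at speed $v$. By concavity,

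$$
R_i(v):=\max_{k\in B}\big(Q_i(k)-kv\big)=Q_i(\alpha)-\alpha v+\int_B(\lambda_i(k)-v)^+dk. \tag{16}
$$

Let $M_L(T)$ be the infimum of $\int_0^TR_{i(t)}(\dot\phi)\,dt$ over continuous piecewise affine paths $\phi:[0,T]\to[0,L]$.

**Lemma 3.** *Every $B$-flow satisfies $N\le N^{\rm opt}$. Moreover,*

$$
|N^{\rm opt}(0,T)-M_L(T)|\le2L\max_{k\in B}|k|. \tag{17}
$$

**Proof.** Let the mode be $i$ on $[t,t+\Delta)$. A $B$-flow satisfies $\partial_tN+v\,\partial_xN\le R_i(v)$ almost everywhere. Integrate along almost every segment of slope $v$ and use continuity. This gives

$$
N(x,t+\Delta)\le N(y,t)+\Delta R_i\Big(\frac{x-y}\Delta\Big)\qquad\text{for all }x,y\in[0,L]. \tag{18}
$$

We claim that for $N^{\rm opt}$, each $x$ has a $y$ giving equality. Take $k_0$ as in Lemma 2 and $y=X_{k_0}(t)$. Consider the two functions of $k\in B$

$$
X_k(t)-y,\qquad \Delta\lambda_i(k)-(x-y)=\Delta\big(\lambda_i(k)-\lambda_i(k_0)\big)+\xi(k_0)-x.
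$$

Both are nonnegative for $k<k_0$ and nonpositive for $k>k_0$. Their sum is $\xi(k)-x$. Hence

$$
(\xi(k)-x)^+=(X_k(t)-y)^++\big(\Delta\lambda_i(k)-(x-y)\big)^+ .
$$

Integrating over $B$ and using (9), (15) and (16) proves the claim.

It follows that $\max_x(N-N^{\rm opt})$ is nonincreasing in time. Initially $N(x,0)\le-\alpha x=N^{\rm opt}(x,0)$, so $N\le N^{\rm opt}$.

Summing (18) along any path gives

$$
N^{\rm opt}(\phi(T),T)-N^{\rm opt}(\phi(0),0)\le\int_0^TR_{i(t)}(\dot\phi)\,dt .
$$

Applying the claim backward from $(0,T)$ produces a path with equality. Since $|\partial_xN^{\rm opt}|\le\max_B|k|$, we obtain (17). ∎

### 4.3 Finite-time convergence

**Lemma 4.** *There is $t_0>0$ with the following property. Suppose a sample path contains four stays of length at least $t_0$ in the modes $1,n,1,n$, in this order and not necessarily adjacent. After these stays, all closed-loop solutions with initial values in $I$ coincide.*

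**Proof.** We first show that solutions enter the band. The constant $\beta$ is the solution with both boundary data equal to $\beta$. By comparison, the inequality $\rho\le\beta$ persists once it holds. The same is true of $\rho\ge\alpha$.

Choose $i\in\{1,n\}$ with $\sigma_i\ne\beta$, and count time from the start of a stay in mode $i$. Let $\hat\rho$ be the entropy solution on $\mathbb R$ with initial value $\max I$ on $[0,L]$ and $\beta$ elsewhere. Its restriction to the road solves the boundary problem with its own traces as data. These traces are at least $\beta$, so $\rho\le\hat\rho$.

The count of $\hat\rho$ is given by the Lax–Hopf formula [13],

$$
\hat N(x,t)=\min_{y\in\mathbb R}\Big[\hat N(y,0)+tR_i\Big(\frac{x-y}t\Big)\Big],
$$

where $R_i$ is formed with $I$ in place of $B$. Let $x\in[0,L]$. For a constant $K$ independent of $x$ and $t$:

- every $y\in[0,L]$ gives a value at least $tQ_i(\sigma_i)-K$;
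- the point $y=x-t\lambda_i(\beta)$ gives a value at most $tQ_i(\beta)+K$, because $\hat N(y,0)+\beta y$ is bounded.

Since $Q_i(\beta)<Q_i(\sigma_i)$, all minimizers lie outside $[0,L]$ for large $t$. There $\hat N(\cdot,0)$ has slope $-\beta$, so $\hat\rho=\beta$ on the road.

The same argument with $\min I$ and $\alpha$ gives the lower bound. For large $t_0$, every solution therefore takes values in $B$ after the first two stays.

From then on, every solution lies between the two solutions of Lemma 2 restarted at that time. Fix $k_1\in(\sigma_n,\sigma_1)$, and take $t_0$ at least $L/\lambda_1(k_1)$ and $L/|\lambda_n(k_1)|$. The third stay brings all levels $k\le k_1$ of both solutions to $L$. The fourth brings all levels $k\ge k_1$ to $0$. Levels that have met stay together, so the two solutions then coincide. ∎

### 4.4 Proof of Theorem 1

Lemmas 2 and 3 give the pathwise statements in (i). The ratios $Y_k(T)/T$ are uniformly bounded. Lemma 1, Fubini's theorem and dominated convergence in (9) give (10).

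By irreducibility, the pattern of Lemma 4 occurs within a time $4t_0+1$ with probability at least some $p_0>0$, from every starting mode. Let $T_*$ be the first time at which it is completed. The Markov property gives

$$
\mathbb P\big(T_*>j(4t_0+1)\big)\le(1-p_0)^j,\qquad j\ge0.
$$

Since $\rho^{\rm opt}$ is itself a closed-loop solution, (ii) follows. ∎

### 4.5 Proof of Theorem 2

*Part (i).* Concavity gives $\bar Q(\alpha)+\int_B\mu^+=\max_B\bar Q$, so (11) follows from (10). A uniform density $k$ has throughput $\bar Q(k)$. By Lemma 1, the integral in (11) vanishes exactly when $(\alpha,\beta)$ does not meet $(\sigma_n,\sigma_1)$.

*Part (ii).* The counts at two positions over $[0,T]$ differ by at most $L|I|$. Averaging over positions gives

$$
N(0,T)\le L|I|+\frac1L\int_0^T\!\!\int_0^L\Big(Q_{i(t)}(\rho^*(x))+K|\rho-\rho^*|\Big)dx\,dt,
$$

where $K$ is a common Lipschitz constant of the $Q_i$. Take expectations and divide by $T$. The upper limit is at most $L^{-1}\int_0^L\bar Q(\rho^*)\,dx\le\bar Q(\bar\sigma)$. The strict inequality is (11) with $B=I$.

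*An identity for $E_L$.* We use the exponential test function familiar from loss-rate calculations [2]. Let $k\in(\sigma_n,\sigma_1)$ with $\mu(k)\neq0$, and put $\Lambda(k)=\operatorname{diag}(\lambda_i(k))$. Suppose that

$$
(G+z\Lambda(k))h=0 \tag{19}
$$

for a real $z\ne0$ and a positive vector $h$.

Apply Dynkin's formula to $e^{z\hat X_k}h_i$ for the stationary process. By (19), only the boundary terms remain:

$$
e^{zL}\sum_jh_j\lambda_j^+\,\mathbb P(\hat X_k=L,i=j)=\sum_jh_j(-\lambda_j)^+\,\mathbb P(\hat X_k=0,i=j).
$$

By (7), this says $\omega_L^-=He^{zL}\omega_L$, where $H$ is a ratio of two weighted averages of the $h_j$. Together with $\omega_L-\omega_L^-=\mu$, it gives

$$
E_L(k)=\frac{|\mu(k)|}{\exp|zL+\ln H|-1},\qquad |\ln H|\le\ln\frac{\max_jh_j}{\min_jh_j}. \tag{20}
$$

*Part (iv).* For $n=2$, equation (19) holds with $z=z_1-z_2$ and $h=(z_1,z_2)$. Here $z=0$ only at $k=\bar\sigma$. Overflow occurs only in mode 1 and underflow only in mode 2, so $H=z_1/z_2$. This proves (13).

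*Part (iii).* The function $L\mapsto M_L(T)$ is nonincreasing. It is also convex, as one sees by taking convex combinations of paths and using the convexity of $R_i$. By (17), $C$ has both properties.

A stay of length $\Delta$ in mode $j$ adds between $\Delta\lambda_j^+-L$ and $\Delta\lambda_j^+$ to $Y_k$. The mean jump rate is finite, so $\omega_L\to\sum_j\nu_j\lambda_j^+$ uniformly as $L\to0$. Inserting this in (10) gives $C(0+)$.

For large $L$, let $\psi(z,k)$ be the Perron eigenvalue of $G+z\Lambda(k)$. Let $h(z,k)$ be its positive eigenvector, normalized by $\nu h=1$. Both are smooth near $(0,\bar\sigma)$, and

$$
\psi(0,k)=0,\qquad h(0,k)=\mathbf 1,\qquad \psi(z,k)=z\,\nu\Lambda(k)h(z,k).
$$

Differentiating the eigenvalue equation shows that $f=\partial_zh(0,\bar\sigma)$ solves $Gf=-\lambda(\bar\sigma)$ with $\nu f=0$. Hence $f=\int_0^\infty e^{tG}\lambda(\bar\sigma)\,dt$, and

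$$
\mathcal D=\nu\Lambda(\bar\sigma)f=\tfrac12\sum_{i\ne j}\nu_i\tau_{ij}(f_i-f_j)^2 .
$$

This is positive, because $f$ is not constant and the chain is irreducible.

Apply the implicit function theorem to $\nu\Lambda(k)h(z,k)=0$. For $|k-\bar\sigma|\le\delta$, with $\delta$ small, it gives a solution of (19) with

$$
z(k)=-\mu(k)/\mathcal D+O\big((k-\bar\sigma)^2\big).
$$

In (20) we then have $\ln H=O(|k-\bar\sigma|)$, uniformly in $L$.

Substitute $k=\bar\sigma+\mathcal Dy/(|\bar Q''(\bar\sigma)|L)$. For fixed $y$, we have $|zL+\ln H|\to|y|$ and $L|\mu|\to\mathcal D|y|$. For small $\delta$ and large $L$, we also have $|zL+\ln H|\ge|y|/2$ and $L|\mu|\le2\mathcal D|y|$. Dominated convergence gives

$$
L^2\int_{\bar\sigma-\delta}^{\bar\sigma+\delta}E_L\,dk\ \longrightarrow\
\frac{\mathcal D^2}{|\bar Q''(\bar\sigma)|}\int_{\mathbb R}\frac{|y|\,dy}{e^{|y|}-1}
=\frac{\pi^2\mathcal D^2}{3|\bar Q''(\bar\sigma)|}.
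$$

By Lemma 1, $E_L=\omega_L^-$ is nondecreasing below $\bar\sigma$, and $E_L=\omega_L$ is nonincreasing above it. Outside the window, $E_L$ is therefore bounded by its values at $\bar\sigma\pm\delta$. These are exponentially small by (20), which proves (12).

Finally, $C$ is convex, nonincreasing and everywhere larger than its limit. It is therefore strictly decreasing. ∎

## 5 Weakly nonlinear analysis

In this section $Q_i$ denotes the reduced flux (14), and $t'=\epsilon t$ is the slow time. For $\mathbf w=u\mathbf r+y\mathbf r_+$ and $s=s^0+\epsilon\theta_i$, Taylor's formula gives

$$
F(\boldsymbol\rho^*+\epsilon\mathbf w,s)-F(\boldsymbol\rho^*,s)
=\epsilon\lambda_+y\,\mathbf r_++\epsilon^2\Psi_i(\mathbf w)+\epsilon^3P_i^\epsilon(\mathbf w). \tag{21}
$$

Here

$$
\Psi_i(\mathbf w)=\theta_iF_{\rho s}\mathbf w+\tfrac12F_{\rho\rho}(\mathbf w,\mathbf w),\qquad
\boldsymbol\ell\,\Psi_i(u\mathbf r)=Q_i(u).
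$$

The remainder $P_i^\epsilon$ and its derivatives are bounded on bounded sets, uniformly in small $\epsilon$.

### 5.1 Upper bound

Let $N^{\rm opt}$ be the count (9) for the band $[\sigma_n,\sigma_1]$. Enlarging this band does not change $N^{\rm opt}(0,T)$. Indeed, $X_k=Y_k=0$ for $k\ge\sigma_1$. For $k\le\sigma_n$ we have $X_k+Y_k=\int_0^T\lambda_{i(\cdot)}(k)$, which cancels the change in the first term of (9).

**Lemma 5.** *On every sample path, $\mathcal G(T)\le N^{\rm opt}(0,T)/(T\,\boldsymbol\ell\,\mathbf q^0)$.*

**Proof.** Write an admissible family as $\boldsymbol\rho^\epsilon=\boldsymbol\rho^*+\epsilon(u^\epsilon\mathbf r+y^\epsilon\mathbf r_+)$. By (21),

$$
\det(\mathbf q^*,\mathbf q^\epsilon)=\epsilon\lambda_+y^\epsilon(0+,t)\det(\mathbf q^0,\mathbf r_+)+O(\epsilon^2).
$$

The last determinant is nonzero, because $\mathbf q^0$ is positive and the components of $\mathbf r_+$ have opposite signs. So (A2) gives $y^\epsilon(0+,t)=o(1)$, uniformly in $t$.

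Apply $\boldsymbol\ell_+$ to (1). By (21) and (A1), $\partial_ty^\epsilon+\lambda_+\partial_xy^\epsilon$ is at each time a measure of mass $O(\epsilon)$ on $(0,L)$. The characteristics cross the road in time $L/\lambda_+$, and $y^\epsilon$ vanishes initially. Integrating along them gives

$$
\sup_t\|y^\epsilon(\cdot,t)\|_{L^1}=o(1).
$$

Now apply $\boldsymbol\ell$ to (1). We obtain uniformly Lipschitz functions $N^\epsilon(x,t')$ on $[0,L]\times[0,T]$, zero at $t'=0$, with

$$
-\partial_xN^\epsilon=u^\epsilon,\qquad
\partial_{t'}N^\epsilon=\boldsymbol\ell(\Psi_i+\epsilon P_i^\epsilon)=Q_{i(t')}(u^\epsilon)+O(|y^\epsilon|+\epsilon).
$$

Every sequence $\epsilon\to0$ has a subsequence along which $N^\epsilon$ converges uniformly. The tangent inequalities $Q_i(u^\epsilon)\le Q_i(k)+\lambda_i(k)(u^\epsilon-k)$ pass to weak limits. Hence the limit is a $B$-flow for some large band $B$. Lemma 3 gives $\limsup N^\epsilon(0,T)\le N^{\rm opt}(0,T)$.

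Finally, since $\boldsymbol\ell$ is positive,

$$
N^\epsilon(0,T)=\epsilon^{-1}\int_0^{T/\epsilon}\boldsymbol\ell(\mathbf q^\epsilon-\mathbf q^*)\,dt
\ge\epsilon^{-2}g^\epsilon\,T\big(\boldsymbol\ell\,\mathbf q^0+O(\epsilon)\big).
$$

This proves the lemma. ∎

### 5.2 A smooth causal wave

Take $B=[\alpha,\beta]=[\sigma_n,\sigma_1]$ and $\delta>0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[0,\infty)$. The *reset times* are the multiples of $\delta$, including $0$, and the jump times of the chain.

We define $u(x,t')$ on the whole line, starting from $u=0$. At each reset time, replace $u$ by

$$
u+\chi(x)(\beta-u)+\chi(L-x)(\alpha-u).
$$

Between resets, solve $\partial_{t'}u+\partial_xQ_i(u)=0$.

A reset leaves $u$ unchanged on the road. It keeps $u$ smooth, nonincreasing and in $B$. Since the fluxes are concave, characteristics spread, so these properties also persist between resets. Put $\delta'=(1+\max_{i}\max_B|\lambda_i|)\delta$. At all times, $u=\beta$ for $x\le-\delta'$ and $u=\alpha$ for $x\ge L+\delta'$.

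The count of this wave is

$$
N^\delta(x,t')=\int_0^{t'}Q_{i(\cdot)}(u(0,\cdot))-\int_0^xu(\cdot,t').
$$

**Lemma 6.** *On every sample path, $N^\delta(0,T)\ge M_{L+2\delta'}(T)$.*

**Proof.** A reset raises $u$ on $x<0$ and lowers it on $x>L$. It therefore cannot decrease $N^\delta$ anywhere.

Follow characteristics backward from $(0,T)$, continuing from the same position at each reset. This gives a piecewise affine path $\phi$. Between resets, $N^\delta$ changes along it at the rate $Q_i(u)-u\lambda_i(u)=R_i(\dot\phi)$. Hence

$$
N^\delta(0,T)\ge\int_0^TR_{i(t')}(\dot\phi)\,dt'.
$$

In $x\le-\delta'$ the speed is $\lambda_i(\beta)\le0$. In $x\ge L+\delta'$ it is $\lambda_i(\alpha)\ge0$. A path that visited either region could not end at $0$. So $\phi$ stays in an interval of length $L+2\delta'$. ∎

### 5.3 Exact solutions of the two-class system

**Lemma 7.** *For every sample path and all $T,\delta>0$, there is an admissible, shock-free family that depends causally on the spacing and satisfies*

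$$
\frac\epsilon T\int_0^{T/\epsilon}(\mathbf q^\epsilon-\mathbf q^*)\,dt
=\epsilon^2\Big[\mathcal G_\infty\mathbf q^0+\Big(\frac{N^\delta(0,T)}T-C^{\rm red}(L)\Big)\mathbf r\Big]+O(\epsilon^{5/2}). \tag{22}
$$

**Proof.** Constants may depend on the path, $T$ and $\delta$, but not on $\epsilon$. Put $c=\mathcal G_\infty\boldsymbol\ell_+\mathbf q^0$, so that $\mathcal G_\infty\mathbf q^0=C^{\rm red}(L)\mathbf r+c\,\mathbf r_+$.

*Approximate solution.* Between two resets, in mode $i$, set

$$
\boldsymbol\rho^a=\boldsymbol\rho^*+\epsilon u\,\mathbf r+\epsilon^2\,\frac{c-\boldsymbol\ell_+\Psi_i(u\mathbf r)}{\lambda_+}\,\mathbf r_+,\qquad u=u(x,\epsilon t).
$$

By (21),

$$
F(\boldsymbol\rho^a,s)-\mathbf q^*=\epsilon^2\big(Q_i(u)\mathbf r+c\,\mathbf r_+\big)+O(\epsilon^3). \tag{23}
$$

The remainder is a smooth function of $u$ whose derivatives are also $O(\epsilon^3)$. The derivatives of $u$ have compact support. By the equation for $u$, the residual $\mathbf f=\partial_t\boldsymbol\rho^a+\partial_xF(\boldsymbol\rho^a,s)$ is therefore $O(\epsilon^3)$ in $H^2(\mathbb R)$.

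*Error between resets.* An exact solution $\boldsymbol\rho=\boldsymbol\rho^a+\mathbf e$ on the line satisfies

$$
\partial_t\mathbf e+F_\rho(\boldsymbol\rho,s)\partial_x\mathbf e
=-\big(F_\rho(\boldsymbol\rho,s)-F_\rho(\boldsymbol\rho^a,s)\big)\partial_x\boldsymbol\rho^a-\mathbf f. \tag{24}
$$

The positive matrix $S=\operatorname{diag}\big(a_m/(\rho_mb_m)\big)$, evaluated at $(\boldsymbol\rho,s)$, makes $SF_\rho$ symmetric, as in [4]. So (24) is a symmetrizable hyperbolic system. It has a local $H^2$ solution, which continues as long as its $H^2$ norm stays small [16, Chapter 2].

Suppose $\|\mathbf e\|_{H^2}=O(\epsilon^2)$ at the start of the interval. While $\|\mathbf e\|_{H^2}\le\epsilon$, the quantities $\|\partial_x\boldsymbol\rho\|_{L^\infty}$, $\|\partial_t\boldsymbol\rho\|_{L^\infty}$ and $\|\partial_x^2\boldsymbol\rho\|_{L^2}$ are $O(\epsilon)$. The right side of (24) is then $O(\epsilon\|\mathbf e\|_{H^2}+\epsilon^3)$ in $H^2$. The commutators $[\partial_x^j,F_\rho]\partial_x\mathbf e$, for $j\le2$, are $O(\epsilon\|\mathbf e\|_{H^2})$ in $L^2$.

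Consequently, the energy $\mathcal E=\sum_{j\le2}\int(\partial_x^j\mathbf e)^{\mathsf T}S\,\partial_x^j\mathbf e\,dx$ satisfies

$$
\dot{\mathcal E}\le K\epsilon\,\mathcal E+K\epsilon^3\mathcal E^{1/2}.
$$

The interval has length at most $\delta/\epsilon$, so Gronwall's inequality gives $\|\mathbf e\|_{H^2}=O(\epsilon^2)$. For small $\epsilon$, the bound $\|\mathbf e\|_{H^2}\le\epsilon$ is thus never reached, and the solution exists on the whole interval.

*Resets.* At a reset we keep $\boldsymbol\rho$ on $[0,L]$. There $u$ is unchanged, so the difference between $\boldsymbol\rho$ and the new $\boldsymbol\rho^a$ is $O(\epsilon^2)$ in $H^2(0,L)$. This also holds at $t=0$, where $\boldsymbol\rho=\boldsymbol\rho^*$. We extend the difference to the line with a fixed bounded extension operator and continue.

There are finitely many resets, and their number does not depend on $\epsilon$. The restriction to the road is therefore a continuous, piecewise $C^1$ solution on $[0,T/\epsilon]$. It uses only the past of the spacing. It satisfies (A1), and it satisfies (A2) because $\mathbf q^\epsilon-\mathbf q^*=O(\epsilon^2)$.

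*Inflow.* Put $e_+=\boldsymbol\ell_+\mathbf e$. Then

$$
F(\boldsymbol\rho,s)-F(\boldsymbol\rho^a,s)=\lambda_+e_+\mathbf r_++O(\epsilon^3).
$$

By (24), $\partial_te_++\lambda_+\partial_xe_+=O(\epsilon^3)$ in $L^2$. Multiply by $e_+$ and integrate over $x<0$ and over one interval between resets. This gives $\int e_+(0,t)^2dt=O(\epsilon^4)$.

By the Cauchy–Schwarz inequality, the average of $|e_+(0,t)|$ over $[0,T/\epsilon]$ is $O(\epsilon^{5/2})$. Averaging (23) at $x=0$ now gives (22). ∎

### 5.4 Proof of Theorem 3

Lemma 5 and (10) give $\limsup_{T\to\infty}\mathcal G(T)\le\mathcal G_\infty$ almost surely.

For the family of Lemma 7, equation (22) gives

$$
\lim_{\epsilon\to0}\epsilon^{-2}g^\epsilon=\mathcal G_\infty+\min_m\frac{r_m}{q_m^0}\Big(\frac{N^\delta(0,T)}T-C^{\rm red}(L)\Big).
$$

By Lemma 6, (17) and (10), almost surely

$$
\liminf_{T\to\infty}N^\delta(0,T)/T\ge C^{\rm red}(L+2\delta').
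$$

The function $C^{\rm red}$ is convex, hence continuous. Letting $\delta\to0$ along a sequence gives the matching lower bound, using only causal shock-free families.

Finally, consider a uniform equilibrium $\boldsymbol\rho^*+\epsilon(u\mathbf r+y\mathbf r_+)$, with $u$ and $y$ bounded. The change in its long-run flows is the $\nu$-average of (21). If neither flow decreases, then $y=O(\epsilon)$, because the components of $\mathbf r_+$ have opposite signs. Since $\sum_i\nu_i\theta_i=0$, applying $\boldsymbol\ell$ to the change gives $-\tfrac12\epsilon^2\Gamma u^2+O(\epsilon^3)$. As $\boldsymbol\ell$ is positive, both increases are $O(\epsilon^3)$. ∎

## 6 Numerical example

### 6.1 Configuration

We give both classes the AV speed law of [22], with $V=60$ km/h, $\gamma=2$ and $\overline{AO}=0.85$. We also take from that paper $W=6$ m, $L=1$ km, $p=1/3$, $a_1=10$ m² and $a_2=2s$ m², with $s$ in meters.

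The spacing switches between $14$ m and $26$ m, at the same rate $\tau$ in both directions. Then $\sigma_1\approx184.0$, $\sigma_2\approx122.7$ and $\rho_2^{\rm jam}=212.5$ veh/km, so Assumption 1 holds. The two modes have capacities of about $7361$ and $4907$ veh/h.

### 6.2 Results

The table evaluates (11) and (13) by Simpson's rule. It does not come from a simulation of the PDE.

| Mean stay $1/\tau$ | $\to\infty$ | 10 min | 2 min | 30 s | $\to0$ |
|---|---|---|---|---|---|
| Capacity (veh/h) | 6134 | 6013 | 5859 | 5788 | 5775 |

The best uniform density carries $5775$ veh/h at every switching rate. The optimal wave therefore carries up to about $6\%$ more. A uniform density that is congested in both modes carries at most $\bar Q(\sigma_1)\approx5061$ veh/h.

A constant spacing of $20$ m gives a capacity of $5889$ veh/h. Random spacing thus raises capacity when stays last ten minutes on average and lowers it when they last two. This agrees with Corollary 1, since (13) depends on $\tau$ and $L$ only through their product.

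The effect is smaller for smaller jumps. With spacings of $18$ m and $22$ m, the extreme values in [22], the gain is below $0.7\%$.

## 7 Conclusion

With Markov-jumping AV spacing, suppressing all waves and maximizing throughput are different objectives. For vehicles at their desired speeds, with a common speed law and a fixed AV share, we obtained under Assumption 1 the exact trade-off between the tolerated density band and the throughput, together with a causal law that attains it. For distinct speed laws, the same formula gives the leading-order gain under small slow jumps near a critical equilibrium. The exact capacity for distinct speed laws and jumps of fixed size remains open. So does the best trade-off when waves are limited in mean square rather than in amplitude.
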